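# The factor-2 packing-covering pair for rectangles is PPAD-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a packing-covering pair defined by a finite family of axis-parallel rectangles. A packing is a subfamily in which no two rectangles meet a common horizontal or vertical line. A cover is a set of such lines meeting every rectangle. By a theorem of Tardos, there are always a packing and a cover whose sizes differ by a factor of at most 2. For horizontal segments, the primal-dual algorithms of Kovaleva and Spieksma find such a pair in polynomial time. We prove that for rectangles this task is PPAD-complete. Each half is PPAD-hard by itself: finding a cover at most twice as large as a maximum packing, and finding a packing at least half as large as a minimum cover. Assuming the PCP conjecture for PPAD, of which a proof has recently been announced, all three statements remain true with 2 replaced by $2+\epsilon$, for some constant $\epsilon>0$.

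**Keywords:** Packing-covering, min-max results, rectangle stabbing, 2-intervals, PPAD.

**Mathematics Subject Classification.** 68Q17, 90C27, 05D15.

## 1. Introduction

An instance is an explicit list of $n\ge1$ closed axis-parallel rectangles $I_i\times J_i$ with rational coordinates. A horizontal or vertical line *stabs* a rectangle if it meets it. Let $\Lambda$ be the set of lines through the sides of the rectangles. Two problems are associated with the instance.

A **PACKING** problem: select as many rectangles as possible so that no line stabs two of them:

$$\max\Big\{\sum_i x_i:\ \sum_{i:\ \ell\text{ stabs }I_i\times J_i}x_i\le1\ \text{ for all }\ell\in\Lambda,\quad x\in\mathbb Z_+^n\Big\}.\tag{1}$$

A **COVERING** problem: select as few lines as possible so that every rectangle is stabbed:

$$\min\Big\{\sum_\ell y_\ell:\ \sum_{\ell:\ \ell\text{ stabs }I_i\times J_i}y_\ell\ge1\ \text{ for all }i,\quad y\in\mathbb Z_+^\Lambda\Big\}.\tag{2}$$

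We call the feasible solutions *packings* and *covers*, and write $\nu$ and $\tau$ for the two optima. We allow covers to use lines outside $\Lambda$, which does not change $\tau$. The LP-relaxations of (1) and (2) are dual, so $\nu\le\tau$. Tardos [20] proved that $\tau\le2\nu$. For $c\ge2$, the following search problems therefore always have a solution.

- PAIR($c$): find a packing $P$ and a cover $C$ with $|C|\le c|P|$.
- COVER($c$): find a cover $C$ with $|C|\le c\nu$.
- PACK($c$): find a packing $P$ with $|P|\ge\tau/c$.

A solution of the first problem solves the other two.

**Applications.** Problem (1) selects compatible requests, each of which needs a fixed interval on each of two resources [5]. Problem (2) arises when an array is partitioned by rows and columns in order to balance loads [12]. A solution of PAIR($c$) certifies that both of its parts are within a factor $c$ of optimal. This is the kind of certificate that primal-dual algorithms are designed to produce.

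**Previous and related results.** For horizontal segments, (1) and (2) are the unit case of the pair studied by Kovaleva and Spieksma [15]. They solve PAIR(2) for segments by simple combinatorial algorithms, even in the presence of weights or of capacities. The unit case goes back to [19]. We ask whether an efficient algorithm exists for rectangles, where the min-max ratio is the same.

Tardos stated his theorem for separated 2-intervals, which are the pairs of projections of our rectangles. His proof is topological, as are the later proofs in [1, 7, 13]. Alon [2] gave a non-topological proof with ratio 8. That ratio is attainable in polynomial time, because the LP-relaxations can be rounded with a loss of 2 for covering [12] and 4 for packing [5].

The closest earlier work is by Ben-David, Grant, Ma and Sharpe [6]. They showed that the topological argument gives a 2-approximation for (1) if an oracle for a fixed-point problem is available. We know of no earlier hardness result for the search problems above.

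Elbassioni, Gajjala and Ray [10] proved that approximating $\tau$ within a constant factor below 2 is NP-hard. Our problems are of a different kind: PAIR(2) always has an efficiently verifiable solution, so none of them is NP-hard unless NP = coNP. The relevant class is PPAD [17], whose complete problems include computing Nash equilibria [8, 9]. Kawase, Roy and Sanpui [14] recently proved PPAD-completeness of another problem about placing cuts on a line, contiguous envy-free cake cutting. There the equilibrium conditions are required of the output. Here they have to be deduced from a bound on a cardinality.

**Our results.** We prove that

- PAIR(2) lies in PPAD (Sect. 2; this part follows [6, 7, 13]);
- PAIR(2), COVER(2) and PACK(2) are PPAD-hard, even if 2 is relaxed to $2+n^{-\delta}$ for any fixed $\delta>0$ (Sects. 4–6);
- under the PCP conjecture for PPAD, the three problems remain PPAD-hard for some constant ratio $2+\epsilon$ (Sect. 6).

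Thus, unless all of PPAD is solvable in polynomial time, no efficient algorithm extends the guarantee of [15] to rectangles. Our $\epsilon$ is very small, and we do not determine the best ratio attainable in polynomial time. Nor do we exclude an efficient algorithm that finds a packing of size $\nu/2$.

## 2. A fixed-point algorithm

We give a quantitative version of the topological proof of Tardos's theorem [7, 13]. The idea is to move $k$ vertical and $k$ horizontal lines until the unstabbed rectangles are spread evenly over the columns and rows.

Replace the coordinates by their ranks, so that they are integers in $[1,W-1]$ with $W=2n+1$. Fix $k\in\{0,\dots,n\}$. Probability vectors $p,p'\in\mathbb R^{k+1}$ describe $k$ vertical and $k$ horizontal lines. These cut $[0,W]^2$ into columns of widths $Wp_i$ and rows of heights $Wp'_j$.

The *margin* of a rectangle $[l,r]\times[s,t]$ in a cell $[a,b]\times[a',b']$ is $\min\{l-a,\,b-r,\,s-a',\,b'-t\}$. Let $h_{ij}$ be the largest margin of an input rectangle in cell $(i,j)$, or 0 if that is negative. Put $\alpha_i=\sum_jh_{ij}$ and $\alpha'_j=\sum_ih_{ij}$, and let $\mu$ be their common mean. Put $E=\sum_i(\mu-\alpha_i)^+$ and $E'=\sum_j(\mu-\alpha'_j)^+$. Define a map $G_k$ by

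$$p_i\mapsto\frac{p_i+(\mu-\alpha_i)^+}{1+E},\qquad p'_j\mapsto\frac{p'_j+(\mu-\alpha'_j)^+}{1+E'}.$$

Algorithm *ALG*:

1. Find a point that $G_0\times\dots\times G_n$ moves by at most $1/(10W^3)$ in each coordinate.
2. For each $k$, do the following. If all $h_{ij}<1/2$, round the $2k$ lines to the nearest integer positions and call the result $C_k$. Otherwise, match the columns perfectly to the rows using cells with $h_{ij}>0$, and form $P_k$ by taking a rectangle of positive margin from each matched cell.
3. Output $P_{k-1}$ and $C_k$ for the least $k$ for which $C_k$ is defined.

**Theorem 2.1.** *ALG solves PAIR(2), and PAIR(2) lies in PPAD.*

*Proof.* The map in step 1 sends a polytope to itself, is computable in polynomial time, and has a polynomially bounded Lipschitz constant. Finding an almost fixed point of such a map is in PPAD [11, Sect. 2]. The other steps take polynomial time, so it remains to prove correctness.

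A rectangle missed by all the rounded lines has margin at least $1/2$ in some cell of the unrounded grid. Hence $C_k$ is a cover whenever it is defined.

Suppose instead that some $h_{ij}\ge1/2$. Then $\mu\ge1/(2W)$. Choose $i$ with $\alpha_i$ maximal. Column $i$ has an entry $h_{ij}\ge1/(2W)$, so $p_i\ge W^{-2}$. This coordinate moves by $p_iE/(1+E)$, which gives $E\le1/(9W)$. The same bound holds for $E'$, so $E+E'<\mu$.

Let $U$ be a set of columns, and let $V$ be the set of rows sharing a positive cell with $U$. Then

$$|U|\mu-E\le\sum_{i\in U}\alpha_i\le\sum_{j\in V}\alpha'_j\le|V|\mu+E'.$$

Thus $|V|\ge|U|$, and the matching exists by Hall's theorem. The set $P_k$ is a packing of size $k+1$.

Neither $C_0$ nor $P_n$ can exist. So step 3 finds some $k\ge1$, and returns $k$ rectangles and at most $2k$ lines. □

## 3. Tightness

The first example recalls that PAIR($c$) may have no solution for $c<2$. The second is the starting point of our reduction. It is a variant of the families of long 2-intervals in [1, Sect. 2].

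**Example 1.** The points $(1,1)$ and $(3,1)$, together with the segment $[1,3]\times\{2\}$, have $\nu=1$ and $\tau=2$.

**Example 2.** Let $L\ge2$ be an integer, and take the infinite family of all rectangles of area greater than 1 in $[0,L]^2$. Each has $|I|+|J|>2$, so $\nu\le L-1$. A cover that creates $p_1$ columns and $p_2$ rows must have $p_1p_2\ge L^2$. It therefore has at least $2L-2$ lines, with equality only for the unit grid.

## 4. An instance that simulates a circuit

### 4.1. Periodic circuits

A *generalized circuit* [8] has nodes with values in $[0,1]$. Each node is the output of one gate, and cycles are allowed. We assume fan-out two. For a tolerance $\epsilon_0$, the gates are as follows.

- Arithmetic gates prescribe $\zeta$, $\zeta x_a$, $\min\{x_a+x_b,1\}$ or $\max\{x_a-x_b,0\}$, where $\zeta\in[0,1]$ is rational.
- A comparison prescribes 1 if $x_a<x_b-\epsilon_0$, and 0 if $x_a>x_b+\epsilon_0$.
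- OR, AND and NOT read inputs within $\epsilon_0$ of 0 or 1 as truth values. They prescribe the output whenever these truth values determine it.

A gate is violated if its output is more than $\epsilon_0$ from a prescribed value. Rubinstein [18] proved that, for some constant $\epsilon_0\in(0,1/4)$, finding an assignment that violates no gate is PPAD-hard. For constant ratios above 2 we use a stronger statement.

**(PCP)** *For some constants $\epsilon_0\in(0,1/4)$ and $\delta_0>0$, finding an assignment that violates at most a $\delta_0$ fraction of the gates is PPAD-hard.*

This is the PCP conjecture for PPAD of Babichenko, Papadimitriou and Rubinstein [4], in the fan-out two form used in [3]. The recent preprint [16] announces a proof of the conjecture. We keep it as an explicit hypothesis.

We work with a more uniform kind of circuit. A *periodic circuit of order $q$*, with $q$ an integer, has gates $g=1,\dots,N$. Gate $g$ has two input gates $g',g''$, not necessarily distinct. It also has an explicitly given rational piecewise linear function $\Phi_g:\mathbb R\to[-1,1]$ that is $q$-Lipschitz and has period 1. Each gate fills at most $q$ input positions. A *solution* is a vector $u\in\mathbb Q^N$ such that all but at most $N/q$ gates satisfy

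$$|u_g-\Phi_g(u_{g'}+u_{g''})|\le1/q.\tag{3}$$

**Lemma 4.1.** *For any constant $q_0$, solving periodic circuits of order $q\ge q_0$, with $q$ given in unary, is PPAD-hard. Under (PCP) it is PPAD-hard for every sufficiently large fixed $q$.*

*Proof.* Take a generalized circuit with $N_0$ gates. For each subtraction or comparison, add a node computing $1-x_b$ and use it in place of $b$. Let unary gates read their input twice, and let constant gates read their own output twice.

Every gate is now implemented by an equation $x_g=\Psi_g(x_{g'}+x_{g''})$, where $\Psi_g:[0,2]\to[0,1]$ is piecewise linear with slopes $O(1/\epsilon_0)$. This is clear for the arithmetic gates. For OR and AND, let $\Psi_g$ rise from 0 to 1 on $[1/2,3/4]$ and $[5/4,3/2]$ respectively. For NOT and comparison, let it fall from 1 to 0 on $[1/2,3/2]$ and $[1-\epsilon_0,1+\epsilon_0]$ respectively.

Put $\Phi_g(t)=\Psi_g(4t)/4$ on $[0,1/2]$. On $[1/2,1]$ interpolate linearly back to $\Phi_g(0)$, and extend periodically. For large $q$ this is a periodic circuit of order $q$, with at most $2N_0$ gates and bounded fan-out.

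Given a solution $u$, let $x_g$ be $4u_g$ truncated to $[0,1]$. If $g$ satisfies (3), the truncation changes the value by at most $4/q$. Suppose that a gate, its inputs and their inputs all satisfy (3). Then the original gate holds with error $O(1/(q\epsilon_0))$, which is at most $\epsilon_0$ for large $q$. So $O(N_0/q)$ original gates are violated, and none if $q>2N_0$. □

### 4.2. The construction

Informally, we add to Example 2 some rectangles whose half-perimeter is slightly below 2. They force certain distances between consecutive lines of a cover to be slightly below 1. A small cover cannot afford to shorten these distances more than necessary, so they nearly satisfy a system of equations.

A gadget called a *meter* makes many distances depend on the position of one line, through a prescribed function. Positions are sums of distances, so meters can evaluate a circuit. In a packing that makes full use of a meter, the function occurs twice, with opposite signs. Hence the computation does not increase $\nu$.

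Spare lines let a cover shift its grid by an unknown amount. Each gate therefore measures the local shift and cancels it. This can fail near one critical value, so we average over many copies with different critical values. Such averaging is borrowed from [8, 9]. Finally, *tests* give a small reward to packings that display a solution of the circuit.

We now give the formal description. Throughout, $q$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. We write $\|t\|$ for the distance from $t$ to the nearest integer.

**Parameters.** Put

$$Q=q^4,\quad H=(q+1)Q^3,\quad R=q^{16},\quad m=R^5,\quad K=6R+2m+2mR+RH,\quad M=Km^3,$$

$$\rho=\frac1{6M},\qquad\kappa=M^{-4},\qquad B=m^3\kappa,\qquad\eta=\frac\kappa K,\qquad\gamma=\eta^3.$$

Note that $1/B=KM^3$ is an integer, and that $1/\gamma$ is bounded by a polynomial in $q$.

By taking disjoint copies of the circuit, assume that $M^4$ divides $N$. A solution for the union is a solution for at least one copy. Put $L=KN/\eta^2$. We will often use

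$$\gamma L=\eta KN=BKN/M=\kappa N\ge1.\tag{4}$$

**Meters.** Let $\sigma$ be the continuous function of period 1 that equals $1/2-t$ on $[\frac1{2R},1-\frac1{2R}]$ and is linear on $[-\frac1{2R},\frac1{2R}]$. It is $R$-Lipschitz. For $r=1,\dots,R$ put $\theta_r=1/2+r/R$. For every real $t$,

$$t+\sigma(t-r/R)\equiv\theta_r\pmod1\quad\text{for all but at most one }r.\tag{5}$$

For every $g$ and $r$ there are three meters, $e^+_{gr}$, $e^-_{gr}$ and $e_{gr}$. Their functions $F_e(t)$ are, respectively,

$$\sigma(t-r/R),\qquad-\sigma(t-r/R),\qquad\Phi_g(t-\theta_r).$$

Put $f_e(b)=\frac B{2m}F_e(b/B)$. Then $f_e$ is 1-Lipschitz and $|f_e|\le B/(2m)$.

**Marks on the vertical axis.** On each axis, *block* $g$ consists of the $K$ *sites*

$$2K(g-1)+\frac{g\bmod M}M+j,\qquad j=2,\dots,K+1.$$

All sites of the vertical axis are *marks*. A *probe* consists of two consecutive marks. From bottom to top, block $g$ contains:

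- (i) one probe for each of the $2R$ meters $e^\pm_{gr}$;
- (ii) for each $r$, $m/R$ *output marks* of $e_{g'r}$ and another $m/R$ of $e_{g''r}$;
- (iii) for $r=1,\dots,R$ in turn: $m$ output marks of $e^+_{gr}$, the probe of $e_{gr}$, $H$ *check marks* forming the *stretch* $(g,r)$, and $m$ output marks of $e^-_{gr}$.

This accounts for exactly $K$ marks.

**Tests.** Let $A=\{0,1/Q,\dots,(Q-1)/Q\}$. A *test* is a tuple $(g,r,a,a',a'')$ with $a,a',a''\in A$ and

$$\|a-\Phi_{g'}(a')-\Phi_{g''}(a'')\|>q^{-2}.\tag{6}$$

Each test owns three check marks, which it shares with no other test. They lie in the stretches $(g,r)$, $(g',r)$, $(g'',r)$ and carry the *labels* $a$, $a'$, $a''$ respectively. No stretch has to supply more than $H$ marks. The number of tests is $T\le NRQ^3$.

**Marks on the horizontal axis.** A meter with $o_e$ output marks receives $o_e+1$ sites of the horizontal axis as its *column marks*. Each test receives one site as its *test mark*. These sites are distinct and otherwise arbitrary. There are enough of them, since every meter and every test has more marks on the vertical axis than on the horizontal one.

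A test mark has *price* $\kappa$, and every other mark has price $B$. Let $S$ be $2L$ plus the sum of all prices. Then

$$S\le2L+2BKN\le3L.\tag{7}$$

**Rectangles.** An interval *holds* a mark $z$ if it contains $[z-\rho,z+\rho]$. A rectangle $I\times J$ can claim a *bonus* by any one of the following rules.

| Rule | Condition | Bonus |
|---|---|---|
| 1 | $I$ holds a column mark of $e$, and $J$ an output mark of $e$ | $2B$ |
| 2 | $I$ holds a column mark of $e$, and $J$ a probe mark of $e$ | $2B+f_e(b)$ |
| 3 | $J$ holds a probe mark of $e$ | $B-f_e(b)$ |
| 4 | $J$ holds a check mark and has length within $2\kappa$ of $1-B$ | $B$ |
| 5 | As in Rule 4; moreover, $I$ holds the test mark of the test owning this check mark, and (8) is satisfied | $B+\kappa$ |

In Rules 2 and 3, $b$ is the upper end of $J$ if the mark is the lower one of the probe, and the lower end of $J$ otherwise. In Rule 5, let the check mark have label $a$ and lie in a stretch with index $r$. The lower end $b$ of $J$ must then satisfy

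$$\|b/B-\theta_r-a\|\ge1/Q.\tag{8}$$

The instance $\mathcal I$ consists of all $I\times J\subseteq[0,L]^2$ with corners in $\gamma\mathbb Z^2$ such that

$$|I|\,|J|>1,\qquad\text{or}\qquad|I|+|J|+\beta>2\ \text{ for some bonus }\beta\text{ that the rectangle can claim.}$$

There are at most $(L/\gamma+1)^4$ candidates. So $\mathcal I$ can be listed in time polynomial in $q$ and the size of the circuit.

## 5. Packings and covers of the instance

### 5.1. Packings

**Theorem 5.1.** *We have $2\nu(\mathcal I)\le S$. From any packing $P$ with $2|P|\ge S-q^{13}\kappa N$, a solution of the circuit can be computed in polynomial time.*

*Proof.* Let $P$ be any packing. Call a member *plain* if its area exceeds 1, and give it bonus $\beta=0$. For each other member, fix a rule and marks that witness its membership in $\mathcal I$. We say that it *uses* these marks. No mark is used twice, and each member that is not plain uses exactly one vertical mark.

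Let $c_e$ be the sum of the terms $\pm f_e(b)$ in the bonuses. There are at most two such terms, so $|c_e|\le B/m$. Let $\Pi$ be the total price of the unused marks. Then

$$S-2|P|=\Big(2L-\sum_P(|I|+|J|)\Big)+\sum_P(|I|+|J|+\beta-2)+\Pi-\sum_ec_e.\tag{9}$$

The first term is at least the length of the part of the vertical side $[0,L]$ that no $J$ covers. All summands of the second term are positive.

If two consecutive marks of a vertical block are both used, call the open interval between the two corresponding intervals $J$ a *gap*. Gaps are pairwise disjoint, contain no marks, and have length at most $1-2\rho$.

Consider a gap of length $\ell$. If no $J$ meets it, it contributes $\ell$ to the first term of (9). Otherwise some $J$ lies inside it. That rectangle is plain, and contributes more than

$$|J|+1/|J|-2\ge4\rho^2\ge B$$

to the second term. In both cases the gap contributes at least $\min\{\ell,B\}$.

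Next we pay for each $c_e$. If some mark of $e$ is unused, its price suffices. Otherwise the $o_e$ output marks take up exactly $o_e$ column marks through Rule 1. The remaining column mark is used through Rule 2, together with one probe mark. The other probe mark is therefore used through Rule 3. If $(b,b')$ is the gap of the probe, then

$$c_e=\pm\big(f_e(b)-f_e(b')\big)\le\min\{b'-b,\,B\},$$

and this gap pays for $c_e$.

Call a stretch *rigid* if all its marks are used and all gaps between them have length at most $\kappa$. The contributions not yet spent give

$$S-2|P|\ge\kappa\,\big(\#\text{non-rigid stretches}+\#\text{unused test marks}\big).\tag{10}$$

This proves the first assertion.

Now let $S-2|P|\le q^{13}\kappa N$. By (10), we can choose an index $r$ that belongs to at most $N/q^3$ non-rigid stretches and unused test marks in total.

Consider the intervals $J$ that use the marks of a rigid stretch $(g,r)$. Consecutive lower ends differ by $1-B$, up to an error of at most $3\kappa$. Also, $(1-B)/B$ is an integer. So, for these lower ends $b$, all the numbers $b/B-\theta_r$ lie within $3H/m^3<1/(2Q)$ of the first one, modulo 1. Hence some $a_g\in A$ is at distance less than $1/Q$ from all of them. For a non-rigid stretch put $a_g=0$. Define $u_g=\Phi_g(a_g)$.

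Suppose that the stretches $(g,r)$, $(g',r)$ and $(g'',r)$ are rigid, and that $(g,r,a_g,a_{g'},a_{g''})$ is a test. Then (8) fails at all three of its check marks, so its test mark is unused.

It follows that this tuple is not a test for all but at most $(q+1)N/q^3\le N/q$ gates $g$. For these gates, (6) gives $\|a_g-u_{g'}-u_{g''}\|\le q^{-2}$. Applying $\Phi_g$ gives (3). □

### 5.2. Covers

In this subsection, $C$ is a cover with

$$|C|\le S+2\kappa N.\tag{11}$$

The lines of $C$ and the sides of the square determine *cuts* on each axis. The cuts divide $[0,L]$ into open *pieces*. Let there be $p_1$ horizontal and $p_2$ vertical pieces, with largest lengths $X$ and $Y$. The *deficit* of a piece is the largest length on its axis minus its own length. Let $D$ be the sum of all deficits.

To *shrink* a piece is to replace it by the largest closed interval inside it with ends in $\gamma\mathbb Z$. This moves each end by at most $\gamma$. We use only one property of $C$ besides (11): no member of $\mathcal I$ lies in a product of two pieces.

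**Lemma 5.2.** *We have $X,Y=1+O(\eta)$ and $D\le|C|-2L+O(\kappa N)$. In particular, $D=O(BKN)$.*

*Proof.* By (4), (7) and (11),

$$L/X+L/Y\le p_1+p_2\le|C|+2\le2L+O(\eta^2L).$$

In particular $X,Y\ge1/3$. Shrinking the two longest pieces gives $(X-2\gamma)(Y-2\gamma)\le1$, so $(XY)^{-1/2}\ge1-6\gamma$. The identity

$$1/X+1/Y=2(XY)^{-1/2}+(X^{-1/2}-Y^{-1/2})^2$$

now shows that $XY=1+O(\eta^2)$ and $X^{-1/2}-Y^{-1/2}=O(\eta)$. Hence $X,Y=1+O(\eta)$.

It also shows that $1/X+1/Y\ge2-12\gamma$. Therefore

$$D=X(p_1-L/X)+Y(p_2-L/Y)\le(1+O(\eta))\,(|C|+2-2L+12\gamma L).$$

The last factor is $O(BKN)$, and (4) completes the proof. □

A block on either axis is *regular* if all its sites are at distance at least $2\rho$ from the cuts, and exactly one cut lies between any two consecutive sites. The marks of a regular block are also called regular.

**Lemma 5.3.** *Only $O(N/M)$ blocks are irregular.*

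*Proof.* On each axis, divide the blocks into groups of $M$ consecutive blocks. Each group lies in a segment $[2KMh,2KM(h+1)]$, at distance at least 2 from its ends.

Suppose that the pieces inside this segment have total deficit at most $\rho/2$. Let $b_0<\dots<b_k$ be the cuts in the segment. Then $k=O(KM)$, and

$$|b_i-b_0-i|\le\rho/2+O(\eta KM)\le\rho\qquad\text{for all }i.$$

All pieces are shorter than 2, so the sites of the group lie between $b_0$ and $b_k$. Thus block $g$ is regular whenever $\|g/M-b_0\|\ge3\rho=1/(2M)$. This fails for at most one block of the group.

The number of groups with larger total deficit is at most $2D/\rho=O(BKNM)=O(N/M^2)$. They contain $O(N/M)$ blocks. □

Distinct regular marks lie in distinct pieces. For a regular mark $z$, write $1-d(z)$ for the length of its piece. By Lemma 5.2, $d(z)\ge-O(\eta)$. For each meter put

$$t_e=\min\big(\{B\}\cup\{d(z)-B:\ z\text{ a regular column mark of }e\}\big).$$

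Then $-B-O(\eta)\le t_e\le B$. Give every mark, regular or not, a nominal value $d^*(z)$:

| Mark | column mark of $e$ | output mark of $e$ | probe mark of $e$ | check mark | test mark |
|---|---|---|---|---|---|
| $d^*(z)$ | $B+t_e$ | $B-t_e$ | $B-t_e/2$ | $B$ | $0$ |

The *slack* of a regular mark is $s(z)=d(z)-d^*(z)$.

**Lemma 5.4.** *Every regular mark has $s(z)\ge-O(\eta)$. If $z$ is a regular probe mark of $e$, and $b$ is the cut between the two marks of the probe, then*

$$|f_e(b)-t_e/2|\le s(z)+O(\eta).\tag{12}$$

*Moreover,*

$$\sum_{z\text{ regular}}|s(z)|\le|C|-S+\kappa T+O(\kappa N).\tag{13}$$

*Proof.* The shrunk piece of a regular mark holds that mark. A product of shrunk pieces is not in $\mathcal I$, so it satisfies $|I|+|J|+\beta\le2$ for every bonus $\beta$ that it can claim.

For column marks and test marks, the first assertion is immediate.

Let $z$ be an output mark of $e$. If $t_e=B$, then $d^*(z)=0$ and we are done. Otherwise, the piece of some regular column mark of $e$ has length $1-B-t_e$. Rule 1 gives $d(z)\ge B-t_e-4\gamma$.

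Let $z$ be a probe mark of $e$. Rule 3, applied with the longest horizontal piece, gives

$$d(z)\ge B-f_e(b)-O(\eta).$$

We also have

$$d(z)\ge B-t_e+f_e(b)-O(\eta).$$

For $t_e<B$ this is Rule 2, applied with the column mark that defines $t_e$. For $t_e=B$ it follows from the previous inequality, since $2f_e(b)\le B$. The larger of the two bounds is $B-t_e/2+|f_e(b)-t_e/2|-O(\eta)$. This proves (12), and with it the first assertion for $z$.

Let $z$ be a check mark with $d(z)\le B$. Its piece contains a grid interval that holds $z$ and has length within $2\gamma$ of $\min\{1-d(z),\,1-B+\kappa\}$. Rule 4, applied with the longest horizontal piece, shows that this minimum is at most $1-B+O(\eta)$. Since $\kappa=K\eta$ and $K$ is large, we get $d(z)\ge B-O(\eta)$.

It remains to prove (13). In the sum of $d^*$ over the marks of $e$, the coefficient of $t_e$ is $(o_e+1)-o_e-1=0$. So the sum of $d^*$ over all marks is $S-2L-\kappa T$. By Lemma 5.3, irregular marks contribute $O(BKN/M)=O(\kappa N)$ to it in absolute value. On the other hand, Lemma 5.2 gives

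$$\sum_{z\text{ regular}}d(z)\le D+O(\eta KN)\le|C|-2L+O(\kappa N).$$

Subtracting gives (13) with $s(z)$ in place of $|s(z)|$. The negative slacks total only $O(\eta KN)=O(\kappa N)$, so (13) follows. □

**Theorem 5.5.** *From any cover satisfying (11), a solution of the circuit can be computed in polynomial time.*

*Proof.* Compute

$$v_e=\frac{m\,t_e}B,\qquad u_g=\frac1R\sum_{r=1}^Rv_{e_{gr}},\qquad\psi_g=u_{g'}+u_{g''}.$$

Call gate $g$ *good* if vertical block $g$ is regular and its marks satisfy $\sum|s(z)|\le B/m^2=m\kappa$. The right side of (13) is $O(\kappa NRQ^3)$. So the number of gates that are not good is

$$O(N/M+NRQ^3/m)=O(N/R^3).\tag{14}$$

Fix a good gate $g$. The *phase* of a cut $b$ is $b/B$ modulo 1. Recall that $1/B$ is an integer. Moving up across the piece of a mark $z$ therefore changes the phase by

- $v_e/m$, if $z$ is an output mark of $e$;
- $v_e/(2m)$, if $z$ is a probe mark of $e$;
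- $0$, if $z$ is a check mark.

In each case there is an additional error $-s(z)/B$. These errors total at most $m^{-2}$ in absolute value over the block.

Let $e$ be a meter whose probe lies in this block, with middle cut $b$. Multiplying (12) by $2m/B$ gives

$$v_e=F_e(b/B)+O(1/m).\tag{15}$$

In particular $|v_e|\le2$. So the $6R$ probe pieces of the block together change the phase by $O(R/m)$.

Let $\varphi$ be the phase of the cut just below the first mark of the block. All cuts in part (i) have phase $\varphi+O(R/m)$. Since $\sigma$ is $R$-Lipschitz, (15) gives

$$v_{e^\pm_{gr}}=\pm\sigma(\varphi-r/R)+O(R^2/m).$$

The output marks of part (ii) add $\psi_g$ to the phase. The output marks of a completed round $r$ of part (iii) add $v_{e^+_{gr}}+v_{e^-_{gr}}=O(R^2/m)$.

Now consider the middle cut of the probe of $e_{gr}$, and the lower ends of the pieces of the stretch $(g,r)$. By the above, they all have phase

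$$\varphi+\psi_g+\sigma(\varphi-r/R)+O(R^3/m).$$

By (5), apart from at most one *exceptional* index $r$, this phase equals

$$\theta_r+\psi_g+O(R^{-2})\pmod1.\tag{16}$$

For each non-exceptional $r$, (15) gives $v_{e_{gr}}=\Phi_g(\psi_g)+O(q/R^2)$. The exceptional term has absolute value at most 2. Averaging over $r$,

$$u_g=\Phi_g(\psi_g)+O(1/R).\tag{17}$$

So every good gate satisfies (3), and $u$ is a solution by (14). □

**Theorem 5.6.** *We have $\tau(\mathcal I)\ge S-O(q^{12}\kappa N)$.*

*Proof.* It suffices to consider a cover satisfying (11). We keep the notation of the previous proof.

Call a test $(g,r,a,a',a'')$ *live* if $g,g',g''$ are good, $r$ is exceptional for none of them, and the test mark is regular. By (14) and Lemma 5.3, the number of other tests is at most

$$(q+1)RQ^3\cdot O(N/R^3)+3NQ^3+O(KN/M)=O(NQ^3).$$

For a live test, (17) applied to $g'$ and $g''$ gives

$$\psi_g=\Phi_{g'}(\psi_{g'})+\Phi_{g''}(\psi_{g''})+O(1/R).$$

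If $\|\psi_g-a\|$, $\|\psi_{g'}-a'\|$ and $\|\psi_{g''}-a''\|$ were all at most $2/Q$, the left side of (6) would be $O(q^{-3})$. This is impossible, so one of the three exceeds $2/Q$. Let $z$ be the corresponding check mark, and let $w$ be the test mark.

By (16), the shrunk piece of $z$ satisfies (8). If $|s(z)|\le\kappa$, its length is also within $2\kappa$ of $1-B$. Rule 5 then applies, and gives

$$(1-s(w))+(1-B-s(z))+B+\kappa\le2+4\gamma.$$

Thus $|s(w)|+|s(z)|\ge\kappa-4\gamma$. This inequality is trivial if $|s(z)|>\kappa$.

Different tests have different marks, so (13) yields

$$(\kappa-4\gamma)\big(T-O(NQ^3)\big)\le|C|-S+\kappa T+O(\kappa N).$$

Since $\gamma T\le\kappa N$ and $Q^3=q^{12}$, the theorem follows. □

## 6. A hardness result

**Theorem 6.1.** *PAIR($c$) is PPAD-complete, and COVER($c$) and PACK($c$) are PPAD-hard, in each of the following cases:*

- *(a) $c=2$;*
- *(b) $c=2+n^{-\delta}$, for any fixed $\delta>0$;*
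- *(c) assuming (PCP), $c=2+\epsilon$, for some constant $\epsilon>0$.*

*Proof.* Membership of PAIR($c$) in PPAD follows from Theorem 2.1. A solution of PAIR($c$) solves the other two problems, so it remains to prove that those two are hard.

Take a periodic circuit of order $q$ and build $\mathcal I$. We claim that the circuit can be solved from any solution of COVER($2+\gamma$), and from any solution of PACK($2+\gamma$).

Let $|C|\le(2+\gamma)\nu$. By Theorem 5.1, (7) and (4),

$$|C|\le S+\gamma S/2\le S+2\kappa N.$$

So Theorem 5.5 applies.

Let $|P|\ge\tau/(2+\gamma)$. By Theorem 5.6, (7) and (4), for large $q$,

$$2|P|\ge(1-\gamma/2)\big(S-O(q^{12}\kappa N)\big)\ge S-q^{13}\kappa N.$$

So Theorem 5.1 applies. This proves the claim.

Case (a) now follows from the first part of Lemma 4.1.

For (b), take enough copies of the circuit to ensure $N\ge\gamma^{-1/\delta}$. For fixed $\delta$ this keeps the reduction polynomial. The instance has $n\ge N$ rectangles, so $n^{-\delta}\le\gamma$.

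For (c), the second part of Lemma 4.1 lets us fix $q$. Then $\gamma$, which depends only on $q$, is a constant, and we take $\epsilon=\gamma$. □

The segment problem is interpreted in [15] in terms of monochromatic cliques, and the same can be done here. Join two rectangles by a blue edge if their horizontal projections meet, and by a red edge if their vertical projections meet. Packings are the independent sets of this graph. By the Helly property of intervals, covers correspond to covers of the nodes by monochromatic cliques. Theorem 6.1 therefore has the following form.

**Corollary 6.2.** *Given two interval graphs on the same nodes, it is PPAD-complete to find an independent set of their edge-union together with a monochromatic clique cover of at most twice its size. Under (PCP), the same holds with a factor $2+\epsilon$, for some constant $\epsilon>0$.*
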